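# Two Greedy Heuristics Suffice for Recruitment with a Soft Target

Claude

*Autonomous unpublished manuscript*

## Abstract

A committee sends one batch of offers to candidates who accept independently. It collects the values of those who accept and pays a fixed penalty for every acceptance beyond a target. Kehne, Procaccia and Wang gave a constant-factor approximation for this problem, with a running time whose exponent grows as the smallest acceptance probability shrinks. We give a short, elementary proof of a stronger result: the better of two greedy heuristics, one ordered by value and one by expected value, is a $1/2$-approximation and takes $O(n^2)$ time. The proof rests on one comparison lemma, which is proved by induction. As a consequence, we also show that the original algorithm is a $1/10$-approximation.

## 1 Introduction

A department with ten openings will often make more than ten offers, because some will be declined. It then has to weigh the quality of the candidates against the chance that too many of them come. Kehne, Procaccia and Wang [5] model this choice as maximizing the expected value of the recruits minus an expected penalty for missing a target size $M$.

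Their main theorem concerns the one-sided linear loss $L_1^+$, under which each acceptance beyond $M$ costs $\lambda$. It states that their algorithm OneSided$L_1^+$ finds a constant-factor approximation in time

$$
n^{O\left(p_{\min}^{-2}\,\max\{1,\ \log(1/p_{\min}),\ \log(\lambda/x_{\max})\}\right)}, \tag{1}
$$

where $n$ is the number of candidates, $p_{\min}$ is the smallest acceptance probability, and $x_{\max}$ is the largest value [5, Theorem 4]. The proof takes eight lemmas. It divides the candidates into three classes and combines exhaustive search, rounding, downsampling and concentration bounds.

### 1.1 Our Approach and Results

The same paper considers two heuristics, xGreedy and xpGreedy, and shows that each has worst-case ratio $O(p_{\min})$ [5, Theorem 3]. We show that they never fail together: *their objective values add up to at least the optimum* (Theorem 1). This gives a constant-factor approximation on every instance and replaces (1) by $O(n^2)$.

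The idea is to set aside the $M$ members of an optimal selection who are most likely to accept. Their expected value is matched by xpGreedy, because $M$ offers never incur a penalty. The expected value of the other members is matched by a selection of the highest-valued candidates with the same expected size. Lemma 1 shows that this smaller selection pays no more penalty than the optimal one, whatever its individual probabilities are.

The complete proof is in Appendices A.1–A.3. Two further results are not needed for it. Proposition 1 shows that the factor $1/2$ is tight for this pair of heuristics. Theorem 2 recovers the statement of [5] for OneSided$L_1^+$ itself.

### 1.2 Related Work

The closest work is [5], from which we take the model, the two heuristics, the formula for the marginal value of a candidate, and the recurrence for evaluating the objective. We know of no other proof of its main theorem.

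Epstein and Ma [3] study the same objective under the name *simultaneous offering*. They show that value-ordered policies can be arbitrarily poor, and prove guarantees for them that depend on a lower bound on the values relative to $\lambda$. They also point out that general results on submodular maximization do not apply, since the objective is not monotone and can be negative. Purohit, Gollapudi and Raghavan [6] consider offers made over time under a hard capacity.

Several of our ingredients are classical. Filling a budget in order of value per unit of size is Dantzig's rule for the fractional knapsack problem [1]. Returning the better of a greedy solution and a trivial one is a standard device for knapsack problems, including stochastic ones [2]. Inequality (7) below is a case of the principle, going back to Hoeffding [4], that spreading a fixed mean over more Bernoulli trials increases the expectation of a convex function. Our contribution is Lemma 1 and the decomposition of the optimum that it permits. None of our proofs invokes a result from these works.

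## 2 Problem Formulation

There are $n$ candidates, or *items*. Item $i$ has a value $x_i$ and an acceptance probability $p_i$, and the acceptance indicators $Z_i\sim\mathrm{Ber}(p_i)$ are independent. We are given an integer target $M\ge 1$ and a penalty rate $\lambda>0$. For $S\subseteq[n]$, define

$$
W_S:=\sum_{i\in S}Z_i,\qquad \mu_S:=\sum_{i\in S}p_i,\qquad R(S):=\sum_{i\in S}p_ix_i,\qquad V(S):=\mathbb E\,(W_S-M)_+ .
$$

The goal is to maximize

$$
U(S):=R(S)-\lambda V(S),
$$

and $S^*$ denotes a maximizer. An item with $x_i\le0$ or $p_i=0$ never increases $U$, so we discard such items and assume $x_i,p_i>0$. As in [5], running time counts arithmetic operations.

The heuristic **xGreedy** scans the items in decreasing order of $x_i$, and **xpGreedy** scans them in decreasing order of $x_ip_i$, with ties broken arbitrarily. Each adds items one at a time and stops when the next item would decrease $U$. We write $S_{\mathrm X}$ and $S_{\mathrm{XP}}$ for their outputs.

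## 3 Theoretical Results

### 3.1 Comparing Penalties

A selection with a smaller expected size need not have a smaller penalty, because its size may be more variable. Our lemma gives a margin that makes up for any difference in variability.

For $q\in[0,1]^n$, let $W_q$ be a sum of independent $\mathrm{Ber}(q_i)$ variables. For an integer $m\ge0$, define

$$
\mu(q):=\sum_i q_i,\qquad V_m(q):=\mathbb E\,(W_q-m)_+,\qquad b_m(q):=\min_{|A|\le m}\ \sum_{i\notin A}q_i .
$$

Thus $b_m(q)$ is the mass that remains when the $m$ largest coordinates of $q$ are deleted.

**Lemma 1 (Comparison Lemma).** *Let $s,t\in[0,1]^n$, and let $m\ge0$ be an integer. If $\mu(t)\le b_m(s)$, then $V_m(t)\le V_m(s)$.*

See Appendix A.2 for the proof. Informally, we spend the mass of $s$ and $t$ in equal pieces and let matching pieces succeed together. After a success, $s$ must forfeit the rest of the current item, which cannot accept twice. Only $m$ items are forfeited before the target is reached, and from then on the expected penalty is just the remaining mass.

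### 3.2 The Better of Two Greedy Heuristics

**Theorem 1.** *Every instance satisfies*

$$
U(S^*)\ \le\ U(S_{\mathrm X})+\max_{|A|\le M}R(A)\ \le\ U(S_{\mathrm X})+U(S_{\mathrm{XP}}). \tag{2}
$$

*Hence the better of $S_{\mathrm X}$ and $S_{\mathrm{XP}}$ has objective at least $\frac12U(S^*)$. It can be computed in $O(n^2)$ time.*

Appendix A.3 derives this from Lemma 1. The next statement, proved in Appendix A.4, shows that the constant cannot be raised for this algorithm.

**Proposition 1.** *For every $M\ge1$ and $\delta>0$, some instance with target $M$ has*

$$
\frac{\max\{U(S_{\mathrm X}),U(S_{\mathrm{XP}})\}}{U(S^*)}\le\frac{M}{2M-1}+\delta .
$$

### 3.3 The Original Algorithm

Theorem 1 makes OneSided$L_1^+$ unnecessary for obtaining a constant factor, but it also explains why that algorithm works. We recall its definition from [5, Appendix B.8]. Let

$$
\tau:=c\,p_{\min}^{-2}\max\{1,\log(1/p_{\min}),\log(\lambda/x_{\max})\},
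$$

where $c>0$ is a universal constant. The algorithm returns the best of three sets.

- **Low values:** $N_{\mathrm{low}}:=\{i:x_i\le(1-p_{\min}/4)\lambda\}$. Group these items into buckets by $\lceil\log_2p_i\rceil$, and sort each bucket by decreasing value. Consider all sets formed by taking a prefix of each bucket, together with all subsets of $N_{\mathrm{low}}$ of size at most $\tau$. Let $S_{\mathrm{low}}$ be the best of these.
- **Medium values:** $N_{\mathrm{med}}:=\{i:(1-p_{\min}/4)\lambda<x_i<\lambda\}$, with total probability $\nu$. If $|N_{\mathrm{med}}|\le36/p_{\min}^2$, let $S_{\mathrm{med}}$ be its best subset. Otherwise let $S_{\mathrm{med}}$ be any subset whose expected size lies in $[M,M+1)$ if $\nu\ge M$, and in $[\nu/3,\nu/2]$ if $\nu<M$.
- **High values:** $S_{\mathrm{high}}:=N_{\mathrm{high}}:=\{i:x_i\ge\lambda\}$.

**Theorem 2 (Theorem 4 of [5], with an explicit constant).** *OneSided$L_1^+$ returns a set with objective at least $\frac1{10}U(S^*)$, in time (1).*

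The proof is in Appendix A.5. The low-value class, which accounts for most of the analysis in [5], follows from (2) in a few lines.

## 4 Discussion

Under the one-sided linear loss, a committee can secure half of the optimum by ranking its candidates twice, once by value and once by expected value. The guarantee does not depend on the probabilities, the target or the penalty rate. Proposition 1 limits only this pair of rankings, and we leave open the best ratio achievable in polynomial time.

## A Proofs

### A.1 Preliminaries

Write $q^{-i}$ for the vector $q$ with its $i$-th coordinate set to zero. For integers $w,m$ and $z\in\{0,1\}$, we have $(w+z-m)_+=(w-m)_++z\cdot\mathbf 1\{w\ge m\}$. Taking expectations gives, for $m\ge1$,

$$
V_m(q)=V_m(q^{-i})+q_i\,\mathbb P(W_{q^{-i}}\ge m), \tag{3}
$$

$$
V_{m-1}(q)=V_m(q)+\mathbb P(W_q\ge m). \tag{4}
$$

By (3), $V_m$ is affine and nondecreasing in each coordinate, and for $i\notin S$,

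$$
U(S\cup\{i\})-U(S)=p_i\big(x_i-\lambda\,\mathbb P(W_S\ge M)\big). \tag{5}
$$

### A.2 Proof of Lemma 1

We prove the claim for all $m$ at once, by induction on the total number of nonzero coordinates of $s$ and $t$. If $t=0$, then $V_m(t)=0$. If $m=0$, the conclusion is the hypothesis, since $V_0=b_0=\mu$.

Otherwise $b_m(s)\ge\mu(t)>0$, so we can choose $s_i>0$ and $t_j>0$. Let $\epsilon:=\min\{s_i,t_j\}$, and obtain $s'$ and $t'$ by subtracting $\epsilon$ from $s_i$ and $t_j$, respectively. The definition of $b_m$ gives

$$
\mu(t')\le b_m(s)-\epsilon\le b_m(s')\qquad\text{and}\qquad\mu(t')\le b_m(s)\le b_{m-1}(s^{-i}).
$$

Each of the pairs $(s',t')$ and $(s^{-i},t')$ has fewer nonzero coordinates than $(s,t)$. By induction,

$$
V_m(t')\le V_m(s')\qquad\text{and}\qquad V_{m-1}(t')\le V_{m-1}(s^{-i}). \tag{6}
$$

Using (3), then $t^{-j}\le t'$, and then (4), we get

$$
\begin{aligned}
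V_m(t)&=V_m(t')+\epsilon\,\mathbb P(W_{t^{-j}}\ge m)\\
&\le V_m(t')+\epsilon\,\mathbb P(W_{t'}\ge m)
=(1-\epsilon)V_m(t')+\epsilon V_{m-1}(t').
\end{aligned}\tag{7}
$$

Using (3) and (4), and then $s^{-i}\le s'$, we get

$$
\begin{aligned}
V_m(s)&=V_m(s')+\epsilon\big(V_{m-1}(s^{-i})-V_m(s^{-i})\big)\\
&\ge(1-\epsilon)V_m(s')+\epsilon V_{m-1}(s^{-i}).
\end{aligned}\tag{8}
$$

By (6), the right side of (7) is at most the right side of (8). $\square$

### A.3 Proof of Theorem 1

Index the items in the order used by xGreedy, so that $x_1\ge\dots\ge x_n$. By (5), the increment $U([k])-U([k-1])$ has the sign of $x_k-\lambda\,\mathbb P(W_{[k-1]}\ge M)$, which is nonincreasing in $k$. Hence $S_{\mathrm X}$ is a best set among the prefixes $[0]=\emptyset,[1],\dots,[n]$.

**Bounding the optimum.** Let $A$ consist of the $M$ items of $S^*$ with the largest probabilities, or all of $S^*$ if $|S^*|<M$. Let $B:=S^*\setminus A$. Choose $k\in[n]$ and $\theta\in[0,1]$ so that

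$$
t:=(p_1,\dots,p_{k-1},\theta p_k,0,\dots,0)
$$

has $\mu(t)=\mu_B$. Then

$$
\sum_ix_it_i-R(B)=\sum_i(x_i-x_k)\big(t_i-p_i\mathbf 1\{i\in B\}\big)\ge0,
$$

because both factors are nonnegative for $i<k$ and both are nonpositive for $i>k$.

The vector $s$ with $s_i:=p_i\mathbf 1\{i\in S^*\}$ has $b_M(s)=\mu_B=\mu(t)$, so Lemma 1 gives $V_M(t)\le V(S^*)$. Therefore

$$
\begin{aligned}
U(S^*)-R(A)=R(B)-\lambda V(S^*)&\le\sum_ix_it_i-\lambda V_M(t)\\
&\overset{\text{(i)}}{=}(1-\theta)\,U([k-1])+\theta\,U([k])\ \le\ U(S_{\mathrm X}),
\end{aligned}
$$

where step (i) holds because $V_M$ is affine in the $k$-th coordinate. This is the first inequality in (2).

For the second, xpGreedy begins by taking the $\min\{M,n\}$ items with the largest $p_ix_i$. These incur no penalty, and later steps do not decrease the objective.

**Runtime.** After sorting, each heuristic maintains the distribution of $W_S$ through the recurrence

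$$
\mathbb P(W_{S\cup\{i\}}=j)=(1-p_i)\,\mathbb P(W_S=j)+p_i\,\mathbb P(W_S=j-1),
$$

and updates $U$ by (5). This costs $O(n)$ per item and $O(n^2)$ in total. $\square$

### A.4 Proof of Proposition 1

Take $\eta\in(0,\frac12)$ and $\lambda:=2\eta^{-M}$. The instance has three types of items, listed by decreasing value:

- $2M$ items with $(x,p)=(\lambda/2,\,1/\lambda)$;
- $M$ items with $(x,p)=(2,\,\eta)$;
- $M$ items with $(x,p)=(1,\,1)$.

If xGreedy reaches the third type, it holds every item of the second type. By (5), its next increment is then at most $1-\lambda\eta^M=-1$. So it takes no item of the third type, and $U(S_{\mathrm X})\le M+2M\eta$.

The heuristic xpGreedy first takes the $M$ items of the third type. It then stops, since all values are below $\lambda$. So $U(S_{\mathrm{XP}})=M$.

Now select all items of the first type and $M-1$ items of the third. The reward is $2M-1$. Since $(w-1)_+\le\binom w2$ for integers $w\ge0$, the penalty is at most $\lambda\binom{2M}{2}\lambda^{-2}$, which tends to $0$ with $\eta$. A sufficiently small $\eta$ gives the claim. $\square$

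### A.5 Proof of Theorem 2

For $N\subseteq[n]$, let $\mathrm{OPT}(N):=\max_{S\subseteq N}U(S)$. As in [5], we treat the classes separately. Since $(a+b-M)_+\ge(a-M)_++(b-M)_+$ for $a,b\ge0$, the objective is subadditive on disjoint sets. Hence

$$
U(S^*)\le\mathrm{OPT}(N_{\mathrm{low}})+\mathrm{OPT}(N_{\mathrm{med}})+\mathrm{OPT}(N_{\mathrm{high}}). \tag{9}
$$

**Low values.** Apply (2) to $N_{\mathrm{low}}$, breaking ties in value consistently with the order inside each bucket. We obtain $\mathrm{OPT}(N_{\mathrm{low}})\le U(P)+R(A)$, where $P$ is a prefix of $N_{\mathrm{low}}$ in order of value and $A\subseteq N_{\mathrm{low}}$ has at most $M$ items. The set $P$ meets every bucket in a prefix, so $U(P)\le U(S_{\mathrm{low}})$.

Form $A'$ by replacing the items of $A$ in each bucket with the prefix of that bucket of the same size. Probabilities within a bucket differ by at most a factor of $2$, so $R(A)\le2R(A')$. Since $|A'|\le M$, we have $R(A')=U(A')\le U(S_{\mathrm{low}})$. Thus $\mathrm{OPT}(N_{\mathrm{low}})\le3U(S_{\mathrm{low}})$.

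**Medium values.** We may assume $|N_{\mathrm{med}}|>36/p_{\min}^2$, since otherwise $S_{\mathrm{med}}$ is optimal in its class. Then $\nu>36$, so the interval prescribed for the expected size has length at least $1$. A suitable $S_{\mathrm{med}}$ can therefore be found by adding items one at a time.

Following [5], we rewrite the objective as

$$
U(S)=\lambda\,\mathbb E\min\{W_S,M\}-\sum_{i\in S}p_i(\lambda-x_i). \tag{10}
$$

This shows that $\mathrm{OPT}(N_{\mathrm{med}})\le\lambda\min\{\nu,M\}$.

Let $S:=S_{\mathrm{med}}$ and $z:=\mu_S/M$. Every integer $w\ge0$ satisfies $\min\{w,M\}\ge M\big(1-(1-1/M)^w\big)$, with $0^0=1$. Moreover,

$$
\mathbb E\,(1-1/M)^{W_S}=\prod_{i\in S}(1-p_i/M)\le e^{-z}.
$$

Since $\lambda-x_i\le\lambda/4$ in this class, (10) yields

$$
U(S)\ge\lambda M\,h(z),\qquad\text{where } h(z):=1-e^{-z}-z/4 .
$$

The function $h$ is concave, with $h(0)=0$, $h(\frac12)>\frac14$ and $h(2)>\frac13$. If $\nu\ge M$, then $1\le z\le2$, so $h(z)\ge z/6\ge1/6$. If $\nu<M$, then $z\le\frac12$, so $h(z)\ge z/2\ge\nu/(6M)$. In both cases $\mathrm{OPT}(N_{\mathrm{med}})\le6U(S_{\mathrm{med}})$.

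**High values.** By (5), adding an item with $x_i\ge\lambda$ never decreases $U$. Hence $\mathrm{OPT}(N_{\mathrm{high}})=U(S_{\mathrm{high}})$.

Substituting the three bounds into (9) shows that $U(S^*)$ is at most $3+6+1=10$ times the objective of the returned set.

**Runtime.** There are at most $1+\log_2(1/p_{\min})$ buckets. The algorithm therefore examines at most

$$
(n+1)^\tau+(n+1)^{1+\log_2(1/p_{\min})}+2^{36/p_{\min}^2}+1
$$

sets, and evaluates each in $O(n^2)$ time as in Appendix A.3. For $n\ge2$ the total is $n^{O(\tau)}$, which is (1). $\square$
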